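# On the Number of Monod Species That Can Coexist in the Perturbed Chemostat

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a chemostat in which species with Monod growth rates and a common removal rate compete for one nutrient. The feed concentration is bounded, and the half-saturation constants lie in a fixed compact interval. We ask how many species a time-varying environment can sustain when each maximal growth rate is uncertain by a relative amount $\varepsilon$. The answer is $\kappa\ln(1/\varepsilon)+O(\ln\ln(1/\varepsilon))$, where $\kappa$ is given explicitly by elliptic integrals. The upper bound covers all variations of the feed and of the dilution rate with infinite total flow, including feedback that knows the perturbation. The lower bound is reached, for suitably chosen species, by a periodic feed at a constant dilution rate. Under this feed, all positive solutions converge to one positive periodic solution, and the error is input-to-state stable. We also prove a law of limiting similarity. For any distinct half-saturation constants, with the maximal growth rates optimized, the largest tolerable uncertainty is an explicit product of distances between the species, up to a factor polynomial in their number and inverse spacing.

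## 1. Introduction

The chemostat is the standard model of competition for a nutrient [15]. With $n$ species of concentrations $x_i$, a nutrient of concentration $S$, a dilution rate $D$ and a feed concentration $S_{in}$, it reads

$$
\dot S=D(S_{in}-S)-\sum_{i=1}^n\mu_i(S)x_i,\qquad \dot x_i=x_i(\mu_i(S)-D),\qquad \mu_i(S)=\frac{m_iS}{a_i+S}. \tag{1}
$$

The yields have been absorbed into the $x_i$. We measure nutrient in units of the richest available feed, so $0\le S_{in}\le1$. The maximal growth rates $m_i$ are positive, and the half-saturation constants $a_i$ lie in a fixed interval $[\underline a,\bar a]$ with $0<\underline a<\bar a<\infty$.

If $D$ and $S_{in}$ are constant, then generically at most one species survives. Fluctuations are a classical explanation of why natural communities are richer than this. Such an explanation is convincing only if the coexistence is stable and withstands perturbations.

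For one species, Mazenc, Malisoff and De Leenheer [11] made these requirements precise by proving input-to-state stability (ISS) of a periodic solution. They also pointed out that Rao and Roxin [13] had designed a periodic feed supporting any number of species, and that the stability of the resulting solution was unknown. This suggests two problems.

> **Biological Problem B1.** Given any distinct half-saturation constants, find maximal growth rates and a periodic feed such that, at a constant dilution rate, every positive solution approaches one oscillation in which all species are present.

> **Biological Problem B2.** Find the largest perturbation of the growth rates that such coexistence can tolerate. Determine how many species any fluctuating environment can sustain at a given level of perturbation.

We solve B1, and we solve B2 to leading order. If each $m_i$ is uncertain by a relative amount $\varepsilon$, then the largest number of species is asymptotic to $\kappa\ln(1/\varepsilon)$, with $\kappa$ given in (3). To leading order, no feedback using both inputs does better than a periodic feed that uses no measurements.

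Section 2 compares these results with earlier work. Section 3 gives the definitions, Section 4 states the theorems, and Section 5 discusses them. We prove the exclusion theorem in Section 6. We construct a reference trajectory in Section 7, prove its stability in Section 8, and count species in Section 9. Sections 10 and 11 contain a numerical example and conclusions.

## 2. Review of the Literature and Comparison with Our Results

Two species can coexist when the feed [7, 14] or the dilution rate [4] is periodic. For $n$ species, there are the construction of [13] and the persistence and existence criteria of Wolkowicz and Zhao [17]. Faria [5] gives existence criteria for models with delays. Guilmeau and Rapaport [6] show that periodic removal can produce multiple neutrally stable coexistence orbits, so existence does not settle stability. Periodic trajectories of two species are stabilized in [10]. These works do not determine how the number of species depends on the size of the perturbations.

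In ecology, Armstrong and McGehee [1] and Levins [9] recognized that nonlinear responses to fluctuating resources allow more species than resources. Meszéna et al. [12] showed that the parameter range for coexistence shrinks as species become similar, and [2] extends this to periodic environments. That theory rests on the local sensitivity of a given equilibrium or cycle. Our bounds are global, are optimized over environments, and have the same exponential order in $n$.

Several of our tools are borrowed. The use of a combination of the $\ln x_i$ to prove exclusion goes back to Volterra; see [8]. The bound on the numerical rank of the kernel $1/(a+s)$ by Zolotarev numbers follows Beckermann and Townsend [3]. The product $\Delta$ in (4) is Carleson's separation constant from interpolation theory, and Fekete points and Bernstein's proof of Markov-type inequalities are classical. The error coordinates and the exponential rescaling of the Lyapunov function come from [11].

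The main new step is the lower bound. We use the feed to prescribe the averaged competition matrix of the community. The construction loses only a polynomial factor, even when the growth curves are exponentially close to being linearly dependent.

## 3. Definitions and Statement of the Problem

A *community* is a choice of $n\ge2$ Monod functions as in (1), and we write $\mu=(\mu_1,\dots,\mu_n)^\top$. The perturbed chemostat is

$$
\begin{aligned}
\dot S&=(D+u_1)(S_{in}+u_2-S)-\sum_{i=1}^n(1+w_i)\mu_i(S)x_i,\\
\dot x_i&=x_i\,[(1+w_i)\mu_i(S)-D-u_1].
\end{aligned}\tag{2}
$$

The disturbance is $u=(u_1,u_2,w)$. Here $u_1,u_2$ are the pump and feed errors of [11], and $w_i$ is a relative error in $m_i$.

An *operating policy* is a pair of measurable functions of time such that $S_{in}$ takes values in $[0,1]$, $D\ge0$ is locally bounded, and $\int_0^\infty D=\infty$. A feedback that respects these constraints produces such a pair along each of its solutions.

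Let $(S_r,x_r)$ be a positive periodic solution of (1), and set

$$y=(S-S_r,\xi),\qquad \xi_i=\ln x_i-\ln x_{r,i}.$$

We write $|\cdot|$ for the Euclidean norm and $|u|_\infty$ for the essential supremum of $|u|$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. We use the following form of Sontag's ISS property [16].

**Definition.** The solution $(S_r,x_r)$ is *ISS for the set* $\mathbf U$ if there are $\Omega,\gamma\in\mathcal K_\infty$ and $\lambda_o>0$ such that

$$|y(t)|\le\Omega(|y(t_o)|)\,e^{-\lambda_o(t-t_o)}+\gamma(|u|_\infty)\tag{ISS}$$

for all $t\ge t_o\ge 0$, all measurable $\mathbf U$-valued disturbances, and all positive solutions of (2).

For $0<\varepsilon<1$ we count species in two ways, with the value $1$ if no community qualifies.

- $N(\varepsilon)$ is the largest size of a community such that, for each constant $w\in[-\varepsilon,\varepsilon]^n$ and $u_1=u_2=0$, some operating policy admits a positive solution of (2) with $\limsup_{t\to\infty}\min_ix_i(t)>0$.
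- $N_{\rm ISS}(\varepsilon)$ is the largest size of a community that, for $D\equiv1$ and one periodic feed with values in $[\varepsilon,1]$, has a positive periodic solution that is ISS for $[-\varepsilon,\varepsilon]^{n+2}$.

Since (ISS) bounds each $\ln x_i$, we have $N_{\rm ISS}\le N$. We wish to estimate both numbers.

Let $K(k)=\int_0^{\pi/2}(1-k^2\sin^2\theta)^{-1/2}d\theta$, and put

$$k=\sqrt{\frac{\underline a\,(1+\bar a)}{\bar a\,(1+\underline a)}},\qquad \kappa=\frac{K(\sqrt{1-k^2})}{\pi K(k)}.\tag{3}$$

For a community, put

$$\tau_i=\sqrt{1+1/a_i},\qquad \Delta_i=\prod_{j\ne i}\frac{|\tau_i-\tau_j|}{\tau_i+\tau_j},\qquad \Delta=\min_i\Delta_i .\tag{4}$$

The $\tau_i$ lie in $I=[\sqrt{1+1/\bar a},\sqrt{1+1/\underline a}\,]$, whose endpoints have ratio $k$.

## 4. Statement of Theorems

**Theorem 1 (exclusion).** *Take any community, and suppose that*

$$\varepsilon_o:=\min\{n\Delta/k,\ 4e^{-(n-1)/\kappa}\}<\varepsilon<1 .$$

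*Then there is a constant $w\in[-\varepsilon,\varepsilon]^n$ with the following property. For every operating policy and every positive solution of (2) with $u_1=u_2=0$, there is a constant $M$ such that*

$$\min_ix_i(t)\le M\exp\Big(-\frac{\varepsilon-\varepsilon_o}{4}\int_0^tD\Big)\qquad(t\ge0).$$

**Theorem 2 (coexistence).** *There is a constant $C$, depending only on $\underline a$ and $\bar a$, with the following property. Let $n\ge2$ and $\underline a\le a_1<\dots<a_n\le\bar a$, and put*

$$H=n+\frac1{\min_i(a_{i+1}-a_i)} .$$

*Then there are $m_i\in[1,2(1+\bar a)]$ and a piecewise continuous feed of period $T\le H^C$, with values in $[H^{-C},1-H^{-C}]$, such that (1) with $D\equiv1$ has a positive $T$-periodic solution that is ISS for*

$$\mathbf U=\{|u_1|\le H^{-C},\ |u_2|\le H^{-C},\ \max_i|w_i|\le H^{-C}\Delta\}.$$

**Theorem 3 (number of species).** *There is a constant $C'$, depending only on $\underline a$ and $\bar a$, such that for all sufficiently small $\varepsilon$,*

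$$\kappa\ln\frac1\varepsilon-C'\ln\ln\frac1\varepsilon\ \le\ N_{\rm ISS}(\varepsilon)\ \le\ N(\varepsilon)\ \le\ 1+\kappa\ln\frac4\varepsilon .$$

*The last inequality holds for all $\varepsilon\in(0,1)$.*

## 5. Discussion on the Theorems

**Remark 1.** With $u=0$, Theorem 2 says that every positive solution converges exponentially to the same periodic solution. This solves B1. The setting is that of [13], but the feed is different, and we make no claim about the particular solution constructed there.

**Remark 2.** Fix distinct half-saturation constants and optimize the $m_i$. By Theorems 1 and 2, the largest tolerable error in the growth rates lies between $H^{-C}\Delta$ and $n\Delta/k$. Thus the limit to similarity involves the product of the distances from a species to *all* its competitors. Even widely spaced species form a fragile community if there are many of them.

**Remark 3.** The communities of Section 9 have $H=O(n^2)$. They tolerate pump and feed errors that are only polynomially small in $n$. The exponential fragility comes from errors that act differently on different species.

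**Remark 4.** Theorem 1 concerns the survival of an entire given community under a worst-case perturbation. It does not forbid finely tuned communities from being larger. In Theorem 2, the biomass is low, each species is very rare during part of the period, and we have not optimized $C$.

## 6. Proof of Theorem 1

For disjoint compact intervals $\mathcal E,\mathcal F$, the Zolotarev number $Z_m(\mathcal E,\mathcal F)$ is the infimum of $\sup_{\mathcal E}|R|/\inf_{\mathcal F}|R|$ over rational functions $R$ of degree at most $m$. The infimum is attained by a real $R$, and

$$Z_m([0,1],[-\bar a,-\underline a])\le4e^{-m/\kappa},\qquad Z_m(I,-I)\ge e^{-2m/\kappa}.\tag{5}$$

See [3, (3.1), Corollary 3.2, Theorem 3.3 and the proof of Corollary 4.2]. The cross-ratio of the first pair of intervals is $k^{-2}$.

We first find a real vector $c\ne0$ such that

$$|c\cdot\mu(s)|\le\varepsilon_o\sum_i|c_i|\mu_i(s)\qquad(0\le s\le1).\tag{6}$$

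If two $a_i$ coincide, the left side can be made zero. Otherwise there are two cases.

*Case 1a: $\varepsilon_o=4e^{-(n-1)/\kappa}$.* Let $R$ be extremal for the first pair in (5), with $m=n-1$. Multiplying the $n$ functions

$$\frac1{a_i+s}\Big(1-\frac{R(s)}{R(-a_i)}\Big)$$

by the denominator of $R$ gives polynomials of degree at most $n-2$. They are therefore linearly dependent. Hence some $c\neq0$ satisfies $c\cdot\mu(s)=\sum_ic_i\mu_i(s)R(s)/R(-a_i)$, and (6) follows.

*Case 2a: $\varepsilon_o=n\Delta/k$.* We use

$$B(\zeta)=\prod_{j=1}^n\frac{\zeta-\tau_j}{\zeta+\tau_j},\qquad \mu_j\Big(\frac1{1-\zeta^2}\Big)=\frac{m_j/a_j}{\tau_j^2-\zeta^2}.\tag{7}$$

The residues $r_j=1/B'(\tau_j)$ of $1/B$ satisfy $|r_j|=2\tau_j/\Delta_j$. Since $B(-\zeta)=1/B(\zeta)$, partial fractions give

$$\frac1{B(\zeta)}-B(\zeta)=\sum_j\frac{2r_j\zeta}{\zeta^2-\tau_j^2}.$$

For $\omega>0$ we have $B(\mathrm i\omega)=\exp(\mathrm i\sum_j\theta_j)$, where $\theta_j=2\arctan(\tau_j/\omega)$. Choose $l$ with $\Delta_l=\Delta$. Then

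$$\Big|\sum_j\frac{r_j}{\omega^2+\tau_j^2}\Big|=\frac{|\sin\sum_j\theta_j|}{\omega}\le\sum_j\frac{2\tau_j}{\omega^2+\tau_j^2}\le\frac nk\,\frac{2\tau_l}{\omega^2+\tau_l^2}=\frac{n\Delta}k\,\frac{|r_l|}{\omega^2+\tau_l^2}.$$

Taking $s=1/(1+\omega^2)$ and $c_j=r_ja_j/m_j$ gives (6).

Now normalize $c$ so that $\sum|c_i|=1$ and $\sum c_i\ge0$. Put

$$w_i=-\varepsilon\operatorname{sgn}c_i,\qquad \varepsilon_1=\varepsilon_o+\tfrac14(\varepsilon-\varepsilon_o),\qquad\theta=\tfrac12(\varepsilon-\varepsilon_1).$$

The total mass $z=S+\sum x_i$ satisfies $\dot z=D(S_{in}-z)$. Hence $z\le\bar z:=\max\{1,z(0)\}$ and $\limsup S\le1$. By continuity at $s=1$, (6) holds at $s=S(t)$ with $\varepsilon_1$ in place of $\varepsilon_o$ for all large $t$. For such $t$, the function $W=\sum_i(c_i+\theta|c_i|)\ln(x_i/\bar z)$ satisfies

$$\dot W\le(\varepsilon_1-\varepsilon+2\theta)\sum_i|c_i|\mu_i(S)-\theta D=-\theta D .$$

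All the logarithms are nonpositive, so $W\ge(1+\theta)\min_i\ln(x_i/\bar z)$. Since $\theta/(1+\theta)\ge(\varepsilon-\varepsilon_o)/4$, the theorem follows. ∎

## 7. Choosing a Reference Trajectory

In this section and the next, $D\equiv1$ and the $a_i$ are as in Theorem 2. We write $X\preceq Y$ if $X\le H^CY$ for an exponent $C$ depending only on $\underline a,\bar a$. We write $X\asymp Y$ if $X\preceq Y\preceq X$. Since $H\ge n\ge2$, this notation absorbs fixed powers of $n$ and constants depending on $\underline a,\bar a$. To choose a *small parameter* means to take $H^{-C}$ with such an exponent sufficiently large.

At low biomass, the errors will approximately follow a Lotka–Volterra system

$$\dot\xi=-A\phi(\xi),\qquad \phi_j(\xi)=e^{\xi_j}-1,$$

on a slow time scale. Column $j$ of $A$ records the nutrient levels at which species $j$ is abundant. We choose the growth rates in §7.1 and a stable matrix $A$ in §7.2. We then build a trajectory that produces $A$ in §7.3.

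### 7.1. The growth rates and an adapted norm

The following Markov-type inequality is proved in the appendix.

**Lemma 1.** *Let $\mathcal E,\mathcal F$ be disjoint compact intervals. If a rational function $f$ is finite at infinity and has at most $m$ poles, counted with multiplicity and all in $\mathcal F$, then $\max_{\mathcal E}|f'|\le C_{\mathcal E,\mathcal F}\,m^2\max_{\mathcal E}|f|$.*

Let $\mathcal R$ be the real span of $1$, the $(a_i+s)^{-1}$ and the $(a_i+s)^{-2}$. By Lemma 1, there is $C_0\ge1$, depending only on $\underline a,\bar a$, such that $\max_{[0,1]}|f'|\le C_0n^2\max_{[0,1]}|f|$ on $\mathcal R$. Put

$$\sigma=\frac1{16C_0n^2},\qquad J=[2\sigma,1-2\sigma],\qquad\|f\|=\|f\|_{L^2(J)} .$$

For $f\in\mathcal R$, we have $|f|\ge\frac12\max_{[0,1]}|f|$ on a subinterval of $[0,1]$ of length $8\sigma$. At least half of this subinterval lies in $J$. Applying Lemma 1 also to derivatives, we obtain

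$$\max_{[0,1]}|f^{(l)}|\preceq\|f\|\qquad(f\in\mathcal R,\ 0\le l\le3).\tag{8}$$

We give all growth curves the same area over $J$. That is, we define $m_i$ by

$$\int_Jg_i=0,\qquad g_i:=\mu_i-1.\tag{9}$$

Then $1\le m_i\le2(1+\bar a)$. There are constants $c_1>0$ and $c_2\ge1$, depending only on $\underline a,\bar a$, with $c_1\le\mu_i'\le c_2$ on $[0,1]$. In particular $\mu_i\le c_2$ and $|g_i|\le c_2$ there.

The $\mu_i'$ are linearly independent, so

$$\|v\|_*=\max\{c\cdot v:\ \|c\cdot\mu'\|\le1\}$$

is a norm on $\mathbb R^n$. It is moderate on changes in growth that the nutrient can cause, but may be large on other changes. Let $g=(g_1,\dots,g_n)^\top$, $\mathbf 1=(1,\dots,1)^\top$ and $\rho=\int_J\mu'$.

**Lemma 2.**

1. *$|v|\preceq\|v\|_*\preceq|v|/\Delta$ for all $v\in\mathbb R^n$.*
2. *$\|g^{(l)}(s)\|_*\preceq1$ for $s\in[0,1]$ and $l=0,1,2$. Also $\|\mathbf 1\|_*\preceq1$ and $\|\rho\|_*\le1$.*
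3. *$\rho_i\asymp1$ and $\rho_{i+1}-\rho_i\succeq1$.*

*Proof.* By (9), $c\cdot g$ has a zero in $J$. Hence (8), applied to $c\cdot\mu'$, bounds $c\cdot g$ and its first two derivatives by $H^C\|c\cdot\mu'\|$. Since $\mathbf 1=-g(0)$ and $c\cdot\rho\le\|c\cdot\mu'\|$, part 2 follows.

The first inequality in part 1 follows from $\|c\cdot\mu'\|\preceq|c|$. For the second, use (7). The function $B(\zeta)\,c\cdot\mu(1/(1-\zeta^2))$ is analytic in the closed right half-plane and vanishes at infinity. On the imaginary axis its modulus is at most $\max_{[0,1]}|c\cdot\mu|\preceq\|c\cdot\mu'\|$. At $\tau_i$ its modulus is $|c_i|m_i\Delta_i/(4a_i\tau_i^2)$. The maximum principle gives $\Delta|c|\preceq\|c\cdot\mu'\|$, as required.

For part 3, the bounds on $\mu_i'$ give $\rho_i\asymp1$. The ratio $q=\mu_{i+1}/\mu_i$ has $q'\succeq1$ on $J$, and it takes the value $1$ there by (9). If $s_-<s_+$ are the endpoints of $J$, then

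$$\rho_{i+1}-\rho_i=(q(s_+)-1)\mu_i(s_+)+(1-q(s_-))\mu_i(s_-)\ge(q(s_+)-q(s_-))\mu_i(s_-)\succeq1.\qquad∎$$

### 7.2. The averaged competition matrix

Call a continuous function $h$ on $J$ *admissible for species $j$* if

$$\int_Jg_jh=0\quad\text{and}\quad|h/\bar h-1|\le\sigma/2\ \text{ for some constant }\bar h\asymp1 .$$

The first condition reflects the identity $\int\dot x_j\,dt=0$ over a period. The second ensures that the nutrient will not have to fall faster than dilution allows.

**Lemma 3.** *There are functions $h_j$, admissible for species $j$, and a symmetric positive definite matrix $Q$ such that the matrix $A_{ij}=\int_J\mu_i'h_j$ satisfies*

$$\xi^\top QA\phi(\xi)\succeq\xi\cdot\phi(\xi),\qquad|Qv|\preceq\|v\|_*\qquad(\xi,v\in\mathbb R^n).\tag{10}$$

*Proof.* Consider the functional

$$\Lambda f=\frac{d^3}{ds^3}\big[(a_n+s)^2f(s)\big]_{s=0}$$

on $\mathcal R$. With $\delta_j=a_n-a_j$, direct calculation gives

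$$\Lambda g_j=\frac{6m_j\delta_j^2}{a_j^3},\qquad\Lambda\mu_j'=-\frac{12m_j\delta_j(a_j+2\delta_j)}{a_j^4}.$$

By (8), $\Lambda f=\int_Jf_of$ for some $f_o\in\mathcal R$ with $\max_J|f_o|\preceq1$. Choose a small parameter $\epsilon_0$ so that $h_*=1+\epsilon_0f_o$ satisfies $|h_*-1|\le\sigma/2$. Then $h_*$ is admissible for species $n$, and $\int_Jg_jh_*\asymp1$ for $j<n$. Moreover,

$$\rho^*:=\int_J\mu'h_*=\rho-(b_1,\dots,b_{n-1},0)^\top,\qquad b_j\asymp1 .$$

For $j<n$ put $\nu_j=\rho_j^*/\rho_n$. We have $\nu_j\succeq1$ because $h_*\ge1/2$, and $1-\nu_j\succeq1$ by Lemma 2. Define $\Pi:\mathbb R^n\to\mathbb R^{n-1}$ by $(\Pi v)_j=v_j-\nu_jv_n$. Then $\Pi\rho^*=0$ and $\Pi\rho=b$. Set

$$\Gamma=\int_J(\Pi\mu')(\Pi\mu')^\top,\qquad\psi=\Gamma^{-1/2}\Pi\mu' .$$

The matrix $\Gamma$ is positive definite. The $\psi_j$ are orthonormal elements of $\mathcal R$, so $\max_J|\psi_j|\preceq1$. For a small parameter $\epsilon_1$, the functions

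$$h_j=b_j+\epsilon_1\Big(\psi_j-\frac{\int_Jg_j\psi_j}{\int_Jg_jh_*}\,h_*\Big),\qquad j<n,$$

are therefore admissible. They determine the first $n-1$ columns of $A$. Finally, put

$$\epsilon_2=\min_{j<n}\frac{\nu_j}{A_{nj}}\asymp1,\qquad h_n=\frac{n}{\epsilon_2\rho_n}\,h_* .$$

With these choices,

$$\Pi A=[\,G\ \ 0\,],\qquad G=bb^\top+\epsilon_1\Gamma^{1/2},\qquad\epsilon_2A_{nn}=n .$$

The matrix $G$ is symmetric positive definite. So is $Q=\Pi^\top G^{-1}\Pi+\epsilon_2e_ne_n^\top$, where $e_j$ denotes the $j$th coordinate vector. We have

$$\xi^\top QA\phi=\sum_{j<n}\big[\xi_j\phi_j-(\nu_j-\epsilon_2A_{nj})\,\xi_n\phi_j\big]+n\,\xi_n\phi_n .$$

The coefficient in parentheses lies in $[0,\nu_j]$. Also $\xi_n\phi_j\le\xi_j\phi_j+\xi_n\phi_n$. Indeed, the left side is nonpositive unless $\xi_j$ and $\xi_n$ have the same sign, and then the one of larger modulus bounds both factors. Hence

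$$\xi^\top QA\phi\ge\sum_{j<n}(1-\nu_j)\xi_j\phi_j+\xi_n\phi_n\succeq\xi\cdot\phi .$$

For a unit vector $e\in\mathbb R^{n-1}$, the vector $c=\Pi^\top\Gamma^{-1/2}e$ has $\|c\cdot\mu'\|=1$. Thus $|\Gamma^{-1/2}\Pi v|\le\|v\|_*$. In particular, $\bar\psi=\Gamma^{-1/2}b$ satisfies $|\bar\psi|\le1$, and clearly $b\cdot\bar\psi\ge0$. Since $G=\Gamma^{1/2}(\epsilon_1\mathrm{Id}+\bar\psi b^\top)$,

$$G^{-1}\Pi v=\frac1{\epsilon_1}\Big(\mathrm{Id}-\frac{\bar\psi b^\top}{\epsilon_1+b\cdot\bar\psi}\Big)\Gamma^{-1/2}\Pi v .$$

This and $|v_n|\preceq\|v\|_*$ give the second estimate in (10). ∎

### 7.3. A periodic trajectory with the required matrix

**Lemma 4.** *There is $L_o\preceq1$ such that for each $L\ge L_o$ there are continuous, piecewise smooth, $T$-periodic functions $S_r:\mathbb R\to J$ and $\bar x:\mathbb R\to(0,\infty)^n$ with*

$$\dot{\bar x}_i=g_i(S_r)\bar x_i,\qquad\sigma\le S_r+\dot S_r\le1-\sigma,\qquad\bar x_i\preceq1,\qquad T\preceq L .$$

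*The matrix $\bar A=\int_0^T\mu'(S_r)\bar x^\top dt$ satisfies*

$$\|(\bar A-A)e_j\|_*\preceq L^{-1/2}\qquad(1\le j\le n).\tag{11}$$

*The implicit exponents do not depend on $L$.*

*Proof. Step 1: each column of $A$ is a mixture of pulses.* Fix $j$, let $\lambda\in J$ be the zero of $g_j$, and put

$$E(s)=\exp\Big(-\int_\lambda^s\frac{g_j(l)}{l-\sigma}\,dl\Big).$$

On $J$ we have $\sigma^{c_2}\le E\le1$, so $E\asymp1$.

For $q<\lambda<p$ in $J$, define a *pulse* $(\hat S,\hat x)$ on $\mathbb R$ as follows. The function $\hat S$ equals $p$ on a left half-line. It then descends according to $d\hat S/dt=\sigma-\hat S$ until it reaches $q$, where it stays. The descent takes time at most $\ln(1/\sigma)$. The function $\hat x$ is the solution of $d\hat x/dt=g_j(\hat S)\hat x$ that equals $E(\hat S)$ during the descent. Thus $\hat x\le1$, and

$$\int_{\mathbb R}\mu'(\hat S)\hat x\,dt=\frac{\mu'(p)E(p)}{|g_j(p)|}+\int_q^p\frac{\mu'(s)E(s)}{s-\sigma}\,ds+\frac{\mu'(q)E(q)}{|g_j(q)|}.\tag{12}$$

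Let $\Phi(s)=-\int_{2\sigma}^sg_jh_j$. This function is nonnegative and vanishes at both ends of $J$. Since $g_j\ge-1$, admissibility gives

$$\Phi(s)\le\bar h_j(1+\tfrac\sigma2)(s-2\sigma)<\bar h_j(1-\tfrac\sigma2)(s-\sigma)\le(s-\sigma)h_j(s).$$

The function $\Psi=\Phi/E$ satisfies

$$\Psi'=-\frac{g_j}{E}\Big(h_j-\frac{\Phi}{s-\sigma}\Big).\tag{13}$$

Hence $\Psi$ increases strictly from $0$ to $\Psi_o:=\Psi(\lambda)\preceq1$ and then decreases strictly to $0$.

For $\vartheta\in(0,\Psi_o]$, let $q<p$ be the two solutions of $\Psi=\Psi_o-\vartheta$, and let $P(\vartheta)$ be the vector (12). Integrate over $\vartheta$. By (13) and a change of variables, the two outer terms contribute $\int_J\mu'\,[h_j-\Phi/(s-\sigma)]$. By Fubini's theorem, the middle term contributes $\int_J\mu'\,\Phi/(s-\sigma)$. Therefore

$$Ae_j=\int_0^{\Psi_o}P(\vartheta)\,d\vartheta .\tag{14}$$

*Step 2: finitely many pulses of finite length suffice.* We have $|\Psi'(s)|\preceq|g_j(s)|\asymp|s-\lambda|$. It follows that

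$$|g_j(p)|,\,|g_j(q)|\succeq\sqrt\vartheta,\qquad\|P(\vartheta)\|_*\preceq\vartheta^{-1/2}.\tag{15}$$

In particular $1\preceq\|Ae_j\|_*\preceq\sqrt{\Psi_o}$. We may thus choose $L_o\preceq1$ larger than $\ln(1/\sigma)$ and larger than $1/\Psi_o$ for every $j$.

Omitting $\vartheta<1/L$ from (14) causes an error $\preceq L^{-1/2}$ in $\|\cdot\|_*$. By Carathéodory's theorem, the remaining integral equals $\sum_{l=0}^n\alpha_lP(\vartheta_l)$, with $\vartheta_l\in[1/L,\Psi_o]$ and $0\le\alpha_l\le\Psi_o$. Increase each *height* $\alpha_l$ by $1/L$. By (15), this causes another error $\preceq L^{-1/2}$.

Now truncate each of these pulses so that it spends time $L$ at each of the levels $p$ and $q$. It then lasts at most $3L$. By (15), at both of its ends

$$\alpha_l\hat x\preceq\exp(-H^{-C}\sqrt L)\preceq L^{-3/2}.\tag{16}$$

The discarded tails contribute $\preceq L^{-1}$. So $n+1$ truncated pulses, weighted by their heights, reproduce $Ae_j$ with error $\preceq L^{-1/2}$.

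*Step 3: only one species is abundant in each pulse.* Arrange the $n(n+1)$ truncated pulses in any cyclic order. On each of them, set $S_r=\hat S$. Write $\ell_i=\ln\bar x_i$, so that we need $\dot\ell=g(S_r)$. By Lemma 2 there is $\Theta\preceq1$ with $\Theta(\rho_i-\rho_j)^2\ge3c_2$ whenever $i\ne j$.

At the start of a pulse of species $j$ with height $\alpha$, let $\ell^o$ be the value of $\ln(\alpha\hat x)$, and prescribe

$$\ell_i=\ell^o-\Theta L(\rho_i-\rho_j)^2,\qquad i=1,\dots,n.\tag{17}$$

Throughout this pulse, $\bar x_j=\alpha\hat x$, while $\bar x_i\le e^{\ell^o}\preceq L^{-3/2}$ for $i\ne j$.

We have $|\ell^o|\preceq L$. In the difference of two vectors (17), the terms $\rho_i^2$ cancel. That difference is thus a combination of $\mathbf 1$ and $\rho$ with coefficients of modulus $\preceq L$, and its $\|\cdot\|_*$-norm is $\preceq L$.

*Step 4: joining consecutive pulses.* After a pulse, let $S_r$ descend to $2\sigma$, rise to $1-2\sigma$, and descend to the upper level of the next pulse. Both descents follow $\dot S_r=\sigma-S_r$ and last at most $\ln(1/\sigma)$. To meet the next condition (17), the rise must change $\ell$ by a certain vector $v$. Step 3 and Lemma 2 give $\|v\|_*\preceq L$.

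The $g_i$ are linearly independent, so there is $f=c\cdot g$ with $\int_Jfg=v$. By (8),

$$\|f\|^2=c\cdot v\le\|f'\|\,\|v\|_*\preceq L\|f\|,$$

and hence $\max_J|f|\preceq L$. Define the rise by

$$dt=\Big(f(s)+\max_J|f|+\frac1\sigma\Big)ds .$$

By (9), it changes $\ell$ by exactly $v$. Its duration is $\preceq L$, and $0<\dot S_r\le\sigma$ along it.

This defines periodic functions $S_r$ and $\bar x$ with $T\preceq L$ and the required bounds on $S_r+\dot S_r$. A descent changes each $\bar x_i$ by a factor $\asymp1$. During a rise, $\dot\ell_i=g_i(S_r)$ increases, so $\ell_i$ is convex and is largest at an endpoint. By (16), $\bar x_j\preceq L^{-3/2}$ at all times outside the pulses of species $j$. These times contribute $\preceq L^{-1/2}$ to $\bar Ae_j$ in the norm $\|\cdot\|_*$, which proves (11). ∎

## 8. Proof of Theorem 2

We first fix $L$, and then scale the biomass by a small parameter $\eta$.

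*Step 1: choice of $L$.* Let $X_j=\int_0^T\bar x_j\,dt$. We have $c_1X_j\le\bar A_{1j}\le c_2X_j$ and $A_{1j}\asymp1$. By (11), after enlarging $L_o$, we have $X_j\asymp1$ uniformly in $L\ge L_o$. So there is $M\preceq1$, independent of $L$, with

$$M\ge\frac{2e^2c_2\sum_iX_i}{c_1\min_jX_j}.$$

Put $\mathcal O=\{\xi: e^{\xi_j}\le M\text{ for all }j\}$ and $\chi(\xi)=\min\{1,|\xi|\}$. On $\mathcal O$, the map $\phi$ is $M$-Lipschitz and $|\phi|\le\sqrt nM\chi$. Considering the largest component of $\xi$ gives $\xi\cdot\phi\ge|\xi|\chi/(2n)$. By (10) and (11),

$$\xi^\top QA\phi\succeq|\xi|\chi,\qquad|\xi^\top Q(\bar A-A)\phi|\preceq L^{-1/2}|\xi|\chi\qquad\text{on }\mathcal O .$$

We can therefore fix $L\preceq1$ so that

$$\xi^\top Q\bar A\phi(\xi)\succeq|\xi|\chi(\xi)\qquad(\xi\in\mathcal O).\tag{18}$$

From now on $T\preceq1$.

*Step 2: the feed and the error dynamics.* Let $\eta$ be a small parameter. We will impose finitely many smallness conditions on it, and the implicit exponents below do not depend on it. Define

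$$x_r=\eta\bar x,\qquad S_{in}=S_r+\dot S_r+\sum_i\mu_i(S_r)x_{r,i}.$$

Then $(S_r,x_r)$ is a positive periodic solution of (1). We require $c_2\sum_ix_{r,i}\le\sigma/2$ and $\eta^2\le\sigma$. Then $S_{in}\in[\sigma,1-\sigma/2]$ and $z_r:=S_r+\sum_ix_{r,i}\le1-\sigma$.

Assume that

$$|u_1|,\ |u_2|,\ |w|/\Delta\ \le\ \eta^2/10 .\tag{19}$$

The perturbed feed is positive, so positive solutions of (2) remain positive. With $z=S+\sum x_i$ and $\tilde z=z-z_r$, they satisfy

$$
\begin{aligned}
\dot{\tilde z}&=-(1+u_1)(\tilde z-u_2)+u_1(S_{in}-z_r),\\
\dot\xi_j&=\mu_j(S)-\mu_j(S_r)+w_j\mu_j(S)-u_1,\\
S-S_r&=\tilde z-\eta\,\bar x\cdot\phi(\xi).
\end{aligned}\tag{20}
$$

The first equation gives

$$|\tilde z(t)|\le e^{-(t-t_o)/2}|\tilde z(t_o)|+|u_2|_\infty+2|u_1|_\infty.\tag{21}$$

In particular, solutions exist for all future times. Put $d=|\tilde z|+|u_1|+|w|/\Delta$. By (19) and (21), we have $d\le\eta^2$, and hence $z\le1$, for

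$$t\ge t_1:=t_o+2\ln\big(1+2|\tilde z(t_o)|/\eta^2\big).$$

*Step 3: every solution enters $\mathcal O$ and stays there.* For $t\ge t_1$ we have $\mu_j(S)\le\mu_j(z)-c_1x_j$. Therefore

$$\dot\xi_j\le\omega(t)-c_1\eta\bar x_je^{\xi_j},\qquad\omega:=c_2\Big(\eta\sum_i\bar x_i+\eta^2\Big).$$

Put $\bar\omega=2c_2\eta\sum_iX_i$. For small $\eta$ we have $\int_0^T\omega\le\bar\omega\le1$. The positive function $Y=e^{-\xi_j}$ satisfies $\dot Y\ge-\omega Y+c_1\eta\bar x_j$. Integrating over the $\lceil1/\bar\omega\rceil$ periods preceding $t$ gives

$$Y(t)\ge e^{-2}c_1\eta X_j/\bar\omega\ge1/M\qquad\text{for }t\ge t_2:=t_1+\lceil1/\bar\omega\rceil T .$$

Thus $\xi(t)\in\mathcal O$ for all $t\ge t_2$.

*Step 4: the change over one period.* Fix $t\ge t_2$. Write $\xi=\xi(t)$, $\xi^+=\xi(t+T)$ and $\chi=\chi(\xi)$, and let $\bar d$ be the essential supremum of $d$ on $[t,t+T]$. On this interval, (20) gives

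$$|\dot\xi(s)|\preceq\eta\chi+\eta|\xi(s)-\xi|+\bar d .$$

For small $\eta$, Gronwall's inequality yields

$$|\xi(s)-\xi|+|S(s)-S_r(s)|\preceq\eta\chi+\bar d .$$

Using the last line of (20) again, we get

$$|S(s)-S_r(s)+\eta\,\bar x(s)\cdot\phi(\xi)|\preceq\eta^2\chi+\bar d .$$

By Lemma 2 and Taylor's formula,

$$\|\mu(S)-\mu(S_r)-\mu'(S_r)(S-S_r)\|_*\preceq(S-S_r)^2\preceq\eta^2\chi+\bar d .$$

Lemma 2 also shows that the vector with components $w_j\mu_j(S)-u_1$ has $\|\cdot\|_*$-norm $\preceq|w|/\Delta+|u_1|\le\bar d$. This is the only estimate that needs the factor $1/\Delta$. Integrating (20), we obtain

$$\xi^+-\xi=-\eta\bar A\phi(\xi)+R,\qquad\|R\|_*\preceq\eta^2\chi+\bar d,\qquad\|\xi^+-\xi\|_*\preceq\eta\chi+\bar d.\tag{22}$$

*Step 5: Lyapunov decay.* Let $V(\xi)=\xi^\top Q\xi$. There are two cases.

*Case 1b: $\bar d\le\eta^2\chi$.* We have

$$V(\xi^+)-V(\xi)=-2\eta\,\xi^\top Q\bar A\phi(\xi)+2\xi^\top QR+(\xi^+-\xi)^\top Q(\xi^+-\xi).$$

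By (10) and (22), the last two terms have modulus $\preceq\eta^2|\xi|\chi$. By (18), for small $\eta$,

$$V(\xi^+)-V(\xi)\le-\eta^2|\xi|\chi .\tag{23}$$

We now fix $\eta$. Since $\eta\succeq1$, the set $\mathbf U$ of Theorem 2 satisfies (19) when $C$ is large enough. The remaining constants affect only $\Omega$, $\gamma$ and $\lambda_o$, so they may depend on the community.

By (23), $\sqrt V$ decreases by at least $c_3\min\{1,\sqrt V\}$, for some $c_3\in(0,1)$. Hence $U=e^{\sqrt V}-1$ satisfies $U(\xi^+)\le e^{-c_3}U(\xi)$. When $V\le1$ this follows from the convexity of the exponential, and when $V\geq1$ it is immediate.

*Case 2b: $\bar d>\eta^2\chi$.* Since $\bar d\le\eta^2$, we have $|\xi|=\chi<\bar d/\eta^2\le1$. Then (22) gives $U(\xi^+)\le c_4\bar d$ for a constant $c_4$.

In both cases,

$$U(\xi(t+T))\le e^{-c_3}U(\xi(t))+c_4\operatorname*{ess\,sup}_{[t,t+T]}d\qquad(t\ge t_2).\tag{24}$$

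The appendix derives (ISS) from (21) and (24), which completes the proof. ∎

## 9. Proof of Theorem 3

If $n>1+\kappa\ln(4/\varepsilon)$, then $\varepsilon_o<\varepsilon$ for every community of size $n$. Theorem 1 gives the upper bound.

For the lower bound, choose $\tau_1,\dots,\tau_n\in I$ to maximize

$$\prod_{i<j}\frac{|\tau_i-\tau_j|}{\tau_i+\tau_j},$$

and take $a_i=1/(\tau_i^2-1)$, labelled in increasing order. Let $B_i(\zeta)=\prod_{j\ne i}(\zeta-\tau_j)/(\zeta+\tau_j)$. Maximality in the variable $\tau_i$ says that $\Delta_i=|B_i(\tau_i)|=\max_I|B_i|$. Since $B_i(-\zeta)=1/B_i(\zeta)$, (5) gives

$$\Delta_i^2\ge Z_{n-1}(I,-I)\ge e^{-2(n-1)/\kappa}.$$

For $j\ne i$, Lemma 1 gives

$$\Delta_i=|B_i(\tau_i)-B_i(\tau_j)|\le C_{I,-I}\,n^2\Delta_i\,|\tau_i-\tau_j| .$$

Hence $H\le C_1n^2$, with $C_1$ depending only on $\underline a,\bar a$. By Theorem 2, $N_{\rm ISS}(\varepsilon)\ge n$ whenever

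$$\varepsilon\le(C_1n^2)^{-C}e^{-(n-1)/\kappa}.$$

This holds for $n=\lceil\kappa\ln(1/\varepsilon)-C'\ln\ln(1/\varepsilon)\rceil$ if $C'>2C\kappa$ and $\varepsilon$ is small enough. ∎

## 10. Numerical Example

The bound on the Grötzsch function in [3, Section 3] gives $\kappa\le\pi^{-2}\ln(16/k^2)$. Consequently, whatever $\bar a$ is,

$$N(\varepsilon)\le1+\frac1{\pi^2}\ln\Big(16+\frac{16}{\underline a}\Big)\ln\frac4\varepsilon .$$

Suppose that the richest feed is a thousand times the smallest half-saturation constant, so that $\underline a=10^{-3}$. Then $\kappa<0.981$. No community of more than six species withstands all errors of one percent in the maximal growth rates, under any operating policy. A community of one hundred species cannot withstand all relative errors of size $10^{-43}$.

## 11. Conclusions

For Monod species with a common removal rate and suitably chosen maximal growth rates, a bounded periodic feed alone can produce globally stable coexistence of any number of species on one nutrient. When the half-saturation constants lie in a fixed compact interval, each further species asymptotically reduces the best possible tolerance by the factor $e^{-1/\kappa}$, and feedback cannot improve this rate. We have not determined whether the $\ln\ln(1/\varepsilon)$ term can be removed, or whether a periodic dilution rate with a constant feed attains the same constant $\kappa$.

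## Appendix

**Proof of Lemma 1.** After an affine change of variable, $\mathcal E=[-1,1]$. The poles $\zeta_l$ of $\tilde f(\zeta)=f((\zeta+\zeta^{-1})/2)$ in the unit disc are real. There are at most $m$ of them, and their distance from the unit circle is bounded below in terms of $\mathcal F$. The function

$$\tilde f(\zeta)\prod_l\frac{\zeta-\zeta_l}{1-\zeta_l\zeta}$$

is analytic in the closed disc, so its modulus is at most $\max_{\mathcal E}|f|$.

The factors of the product are uniformly Lipschitz on the disc and have modulus $1$ on the circle. For a small $c>0$, each therefore has modulus at least $1-1/(2m)$ when $1-c/m\le|\zeta|\le1$. On this annulus $|\tilde f|\le2\max_{\mathcal E}|f|$. The image of the annulus is a filled ellipse that contains a $c'/m^2$-neighborhood of $\mathcal E$, for some $c'>0$. Cauchy's estimate for $f'$ gives the lemma. ∎

**Derivation of (ISS).** Here $c$ denotes positive constants that may depend on the community, and $y_o=y(t_o)$. Since $\sum_ix_{r,i}\le1$, (20) gives

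$$|\tilde z(t_o)|\le|y_o|+e^{|y_o|}-1,\qquad|S-S_r|\le|\tilde z|+e^{|\xi|}-1.\tag{25}$$

Thus $t_2-t_o$ is bounded by a continuous increasing function of $|y_o|$.

At all times $|\dot\xi|\le c(|\xi|+d)$. This follows from the boundedness of $\mu$ when $|\xi|\ge1$, and from its Lipschitz continuity and (25) otherwise. Gronwall's inequality, (21) and (25) then give $\Omega_1\in\mathcal K_\infty$ such that

$$|y(t)|+U(\xi(t))\le\Omega_1(\max\{|y_o|,|u|_\infty\})\le\Omega_1(|y_o|)+\Omega_1(|u|_\infty)\tag{26}$$

on $[t_o,t_2+T]$.

By (21), $d(t)\le e^{-(t-t_o)/2}|\tilde z(t_o)|+c|u|_\infty$. Choose $0<\lambda_o<\min\{1/2,c_3/T\}$. Iterating (24) from a time in $[t_2,t_2+T]$ and summing the geometric series gives

$$U(\xi(t))\le c\,e^{-\lambda_o(t-t_2)}\big(\Omega_1(|y_o|)+|\tilde z(t_o)|\big)+\Omega_1(|u|_\infty)+c|u|_\infty\qquad(t\ge t_2).$$

For $t\ge t_2$ we have $\xi\in\mathcal O$, so $|y|\le|\tilde z|+cU(\xi)$. Combine these bounds with (21), (25) and (26), and absorb the factor $e^{\lambda_o(t_2-t_o)}$ into $\Omega$. This gives (ISS). ∎
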